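# A random deformation method that finds local minimizers of perturbed min-max-min problems from subexponentially many subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract** A min-max-min problem with max-min constraints splits into exponentially many min-max subproblems. We ask how many must be solved to find one whose solution is an exact local minimizer of the whole problem. The $N$ functions in the problem are Lipschitz on a compact set, a feasible point is fixed in advance, and subproblems are solved exactly. The linear cost and the constant terms carry Gaussian noise of size $\sigma$. No constraint qualification or cone condition is assumed. When the dimension and $1/\sigma$ are polynomial in $N$, a random deformation of the data succeeds with high probability after $\exp(2^{O(\sqrt{\log N})})=2^{N^{o(1)}}$ subproblems. For convex data these are convex programs. For general Lipschitz data the rate is optimal: every black-box method that solves subproblems near the given data needs $\exp(2^{\Omega(\sqrt{\log N})})$ calls.

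**Keywords** Nonsmooth optimization · Min-max-min problem · Deformation method · Local minimizer · Smoothed analysis

## 1 Introduction

We study the constrained min-max-min problem (CM³P), written with its linear cost and constant terms displayed:

$$
\begin{aligned}
&\min_{x\in D}\ \ c^Tx+\max_{1\le i\le m}\ \min_{1\le j\le l_i}\{f_{ij}(x)-b_{ij}\},\\
&\ \text{s.t.}\quad \max_{1\le i\le k}\ \min_{1\le j\le p_i}\{g_{ij}(x)-b'_{ij}\}\le 0.
\end{aligned}\tag{1.1}
$$

Here $D\subset\mathbf R^n$ is compact. We call the functions $f_{ij},g_{ij}$ *pieces* and write $N$ for their number. Keeping one piece from each inner minimum gives a *subproblem*. Each subproblem is a convex program if $D$ and the pieces are convex, and a linear program if $D$ is a polytope and the pieces are affine. But there can be $2^{\Omega(N)}$ of them.

Several methods avoid this enumeration. In [12], Kirjner-Neto and Polak converted max-min constraints into smooth constraints with extra variables. In [16], Scholtes developed an active set SQP approach. In [14], Polak and Royset smoothed the inner minima adaptively.

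In [18], Xiong and Yu combined a twice aggregate function with a deformation of the constraints. Under an enlarged Mangasarian–Fromovitz condition, their homotopy reaches a generalized KKT point from almost every start. Such a point can be a saddle. Their Remark 1 asks whether a homotopy method can be made to reach a minimizer, and how.

In the worst case this is hard. Finding a local minimizer of (1.1) is PLS-hard already for affine pieces, by [15] (see Remark 1 below). Hardness of KKT points and of second-order points is proved in [9] and [13].

It is therefore natural to perturb the data, as Spielman and Teng did for linear programming [17]. Smoothed bounds have been obtained for local search in discrete problems [2, 8, 11], for complex polynomial homotopies [4], and for smooth minimization methods [7]. None of these covers (1.1), where a switch of pieces can move the solution and its value by arbitrarily small amounts.

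In this paper we determine the smoothed number of subproblems needed to find one whose solution is a local minimizer of (1.1).

* **Upper bound (Theorem 3.1).** Let $D$ lie in the unit ball, let the pieces be 1-Lipschitz, and let the cost and the constants carry Gaussian noise of size $\sigma$. From a feasible point fixed in advance,
$$\Big(\frac{n+N}{\sigma\delta}\Big)^{2^{O(\sqrt{\log N})}}$$
exact subproblem solutions suffice, with failure probability at most $\delta$. For convex data, $N$ can be replaced by $\min\{N,n+1\}$ in the exponent.
* **Lower bound (Theorem 4.1).** There are nonconvex Lipschitz instances with $n\le N^3$ and $\sigma=N^{-10}$ on which every black-box method needs $\exp(2^{\Omega(\sqrt{\log N})})$ calls. The method may change the cost and the constants freely within a cube about $N$ times wider than the noise.

So in this model the answer is $\exp(2^{\Theta(\sqrt{\log N})})$. This exceeds every quasi-polynomial and is below $2^{N^\varepsilon}$ for every $\varepsilon>0$.

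As in [18], we deform the problem. Our deformation is random, and it is followed by discrete steps that may jump. The cost performs a random walk, which forces the tracked point to move slowly. The constants are relaxed by increments that are random at every time scale, which makes near ties between pieces rare. These two facts are then alternated over $O(\sqrt{\log N})$ time scales.

Several ingredients have known antecedents. The gain that a random walk extracts from two nearly tied options is the mechanism of Tanaka's formula; see [6]. Our count of near ties is in the spirit of [3, 8], and Helly's theorem is used as in [5]. The lower bound uses a hidden path, as in [1], and checks chosen by a random function, as in [10].

Section 2 collects preliminaries. Section 3 presents the method and proves the upper bound. Section 4 proves the lower bound, and Section 5 concludes.

### 1.1 Notation

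We number the pieces $h_1,\dots,h_N$, with $N\ge2$. Their constants form a vector $b\in\mathbf R^N$, and $u_p(x,b)=h_p(x)-b_p$. The pieces of one inner minimum form a *group*. The objective and the feasible set of (1.1) are $F(x;c,b)$ and $\Omega(b)$. The Euclidean norm is $\|\cdot\|$, and inequalities between vectors are componentwise.

## 2 Preliminaries

**Assumption A1** $D$ is a compact subset of the unit ball, and every piece is 1-Lipschitz on $D$.

**Assumption A2** The entries of $(c,b)$ are independent Gaussians with mean zero and standard deviation $\sigma\in(0,1]$.

Nonzero means can be absorbed into the pieces. Our method only adds increments to the perturbed data, so it does not need to know the unperturbed problem.

A *selection* $s$ contains one piece $s_G$ from each group $G$. Its subproblem is (1.1) with the other pieces deleted. If the subproblem is feasible, $y(s,c,b)$ denotes its lexicographically smallest global solution. This point does not depend on the constants of unselected pieces.

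The *gap* of an unselected piece $p\in G$ is
$$\Delta_p(s,x,b)=u_p(x,b)-u_{s_G}(x,b).$$
We say that $s$ is *read at* $(x,b)$ if all its gaps there are nonnegative.

**Lemma 2.1** *Suppose A1 holds.*

1. *If $s$ is read at $(x,b)$ and $x\in\Omega(b)$, then $y=y(s,c,b)$ exists, $y\in\Omega(b)$, and $F(y;c,b)\le F(x;c,b)$.*
2. *If $b'\ge b$, then $|\Delta_p(s,x',b')-\Delta_p(s,x,b)|\le2\|x'-x\|+\|b'-b\|_\infty$.*
3. *If all gaps of $s$ at $y=y(s,c,b)$ exceed $\eta>0$, then $y$ minimizes $F(\cdot;c,b)$ over the points of $\Omega(b)$ within distance $\eta/2$ of $y$.*

*Proof* Deleting pieces shrinks the feasible set and raises the objective. It changes neither at a point where $s$ is read. This gives (1). Statement (2) follows from A1. By (2), in case (3) the selection $s$ is read at every point of $D$ within $\eta/2$ of $y$, so the problem and the subproblem coincide there. □

**Lemma 2.2** *Let the entries of $b$ be independent with densities at most $\psi$. Let $B$ be a set of pieces from distinct groups, and let $y\in D$ be a function of $(b_p)_{p\in B}$. For $r>0$ and an integer $\kappa\ge1$, the probability that some selection $s\supset B$ has $\kappa$ unselected pieces with $|\Delta_p(s,y,b)|\le r$ is at most $(4N^2r\psi)^\kappa$.*

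*Proof* Order the pieces with those of $B$ first, and reveal their constants in this order. Call $p\notin B$ *close* if $u_p(y,b)$ is within $2r$ of the value of an earlier piece. Given the earlier constants, this has probability at most $4Nr\psi$. So the probability of $\kappa$ close pieces is at most $N^\kappa(4Nr\psi)^\kappa$.

Suppose a group has $j$ unselected pieces with $|\Delta_p|\le r$. Together with the selected piece they give $j+1$ values in an interval of length $2r$. Only the selected piece can belong to $B$. Hence all but the earliest of these $j+1$ pieces are close. □

We also use two standard facts about the Lévy distribution. Let $Z,Z_1,Z_2,\dots$ be independent standard Gaussians. Then $Z_1^{-2}+\dots+Z_U^{-2}$ has the law of $U^2Z^{-2}$. For $a>0$, the variable $aZ^{-2}$ has density at most $1/a$, and
$$\mathbf P(aZ^{-2}>v)\le\sqrt{a/v}.\tag{2.1}$$

## 3 The random deformation method and its convergence

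Fix $x^0\in D$, independently of $(c,b)$, and fix $\delta\in(0,1)$. Let $\nu=\min\{N,n+1\}$ if $D$ and all pieces are convex, and $\nu=N$ otherwise. Put
$$
\begin{gathered}
Q=\frac{100(n+N)}{\sigma\delta},\qquad \alpha=Q^{-2},\qquad \lambda=\lceil10\log_2Q\rceil,\\
J=\Big\lceil\sqrt{2\log_{10}\nu}\Big\rceil+2,\qquad r_j=2^{-10^{j-1}\lambda}\quad(1\le j\le J),\qquad T=r_J^{-4}.
\end{gathered}\tag{3.1}
$$
Thus $r_1\le Q^{-10}$, $r_{j+1}=r_j^{10}$ and $T=Q^{2^{O(\sqrt{\log\nu})}}$.

Draw $\tau$ uniformly from $\{T+1,\dots,2T\}$. Draw independent standard Gaussian vectors $\xi_t\in\mathbf R^n$ and $\zeta_t\in\mathbf R^N$. The deformation $(c_t,b_t)$, $0\le t\le3T$, is defined by
$$
c_t-c_{t-1}=\frac{\alpha}{\sqrt T}\,\xi_t,\qquad
b_{t,p}-b_{t-1,p}=\frac{\alpha^2}{T^2}\,\zeta_{t,p}^{-2},\qquad
(c_\tau,b_\tau)=(c,b).\tag{3.2}
$$
Times after $\tau$ are used only in the analysis. Write $F_t=F(\cdot;c_t,b_t)$. Since $b_t$ increases, for $t'\ge t$ we have
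$$\Omega(b_t)\subset\Omega(b_{t'}),\qquad F_{t'}(x)\le F_t(x)+(c_{t'}-c_t)^Tx.\tag{3.3}$$

If $x^0\in\Omega(b_0)$, set $y_0=x^0$ and iterate
$$
x_t=\arg\min_{x\in\{y_0,\dots,y_{t-1}\}}F_t(x),\qquad
s_t\text{ read at }(x_t,b_t),\qquad
y_t=y(s_t,c_t,b_t),\tag{3.4}
$$
breaking ties by the smallest index. By Lemma 2.1 and (3.3), the iteration is well defined and
$$\Phi_t:=F_t(y_t)=\min_{k\le t}F_t(y_k).$$

The run *succeeds* if $x^0\in\Omega(b_0)$ and all gaps of $s_\tau$ at $(y_\tau,b_\tau)$ exceed $r_J/2$. In that case $y_\tau$ is a local minimizer of (1.1), by Lemma 2.1(3).

### 3.1 Convergence

It is easier to analyze the *forward model* $\mathbf P_f$. There $(c_0,b_0)$, instead of $(c_\tau,b_\tau)$, has the law in A2 and is independent of $\tau$ and the increments. Let
$$\mathcal A=\{x^0\in\Omega(b_0),\ \|b_{3T}-b_0\|_\infty\le\alpha\}.$$
This event depends only on the path $(b_t)$.

**Lemma 3.1** *Under A1 and A2,*
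$$\mathbf P(x^0\in\Omega(b)\text{ and the run fails})\le\mathbf P_f(\mathcal A\text{ holds and the run fails})+\delta/2.$$

*Proof* By (2.1), $\|b_{3T}-b_0\|_\infty>\alpha$ has probability at most $3N\sqrt\alpha$.

Given $\tau$ and the increments, the two laws of $(c_0,b_0)$ are Gaussians whose means differ by $v=(c_\tau-c_0,b_\tau-b_0)$. Their total variation distance is at most $\min\{1,\|v\|/\sigma\}$. So the two models differ in total variation by at most
$$3N\sqrt\alpha+\alpha(\sqrt{2n}+\sqrt N)/\sigma.$$

In the forward model, suppose that $x^0\in\Omega(b_\tau)$ but $\mathcal A$ fails. Then either $\|b_{3T}-b_0\|_\infty>\alpha$, or $0<u_p(x^0,b_0)\le\alpha$ for some $p$. This has probability at most $3N\sqrt\alpha+N\alpha/\sigma$. By (3.1), the two bounds sum to less than $\delta/2$. □

The next lemma shows that the tracked point moves slowly at a typical time.

**Lemma 3.2** *Let $U\ge1$ and $a\ge0$ be integers with $a+U\le T$, and put $t=\tau-a$. For $z=x_t$ and for $z=y_t$,*
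$$\mathbf E_f\big[1_{\mathcal A}\|z-y_{t-U}\|\big]\le\frac{36}{\alpha}\sqrt{\frac{nU}{T}}.$$

*Proof* For a fixed time $t$, put $\varphi_t=\mathbf E_f[1_{\mathcal A}(\Phi_t-\Phi_0)]$. Later increments of the cost have mean zero and are independent of $\mathcal A$ and of the run up to time $t$. So (3.3) shows that $\varphi_t$ is nonincreasing. On $\mathcal A$,
$$\Phi_0-\Phi_{3T}\le2(1+\|c_0\|)+\|c_{3T}-c_0\|+\alpha,$$
and therefore $\varphi_0-\varphi_{3T}\le7\sqrt n$.

Still with $t$ fixed, write $y=y_{t-U}$ and $e=c_{t+U}-c_t$. Both choices of $z$ satisfy $F_t(z)\le F_t(y)$, and both $z$ and $y$ are available at time $t+U$. By (3.3),
$$
\begin{aligned}
\Phi_{t+U}&\le F_t(y)+\min\{e^Tz,e^Ty\}\\
&\le\Phi_{t-U}+(c_t-c_{t-U})^Ty+\tfrac12e^T(z+y)-\tfrac12|e^T(z-y)|.
\end{aligned}
$$
Multiply by $1_{\mathcal A}$ and take expectations. The two linear terms vanish, and we obtain
$$\alpha\sqrt{\frac{U}{2\pi T}}\ \mathbf E_f\big[1_{\mathcal A}\|z-y\|\big]\le\varphi_{t-U}-\varphi_{t+U}.$$

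Now average over the $T$ values of $t=\tau-a$. In the forward model the run is independent of $\tau$. Each one-step decrease of $\varphi$ is counted at most $2U$ times, so the average of the right side is at most $14\sqrt n\,U/T$. Finally, $14\sqrt{2\pi}<36$. □

**Theorem 3.1** *Suppose A1 and A2 hold, and let $x^0\in D$ be fixed. The probability that $x^0$ is feasible for (1.1) and the run fails is at most $\delta$. The run solves at most*
$$2T=\Big(\frac{n+N}{\sigma\delta}\Big)^{2^{O(\sqrt{\log\nu})}}$$
*subproblems. If it succeeds, $y_\tau=y(s_\tau,c,b)$ is optimal for (1.1) among all feasible points within distance $T^{-1/4}/4$ of it.*

*Proof* The last statement is Lemma 2.1(3). By Lemma 3.1 it remains to bound the failure probability in the forward model, on $\mathcal A$. Define nested times by
$$U_j=r_j^4T,\qquad t_J=\tau,\qquad t_{j-1}=t_j-U_j\quad(1\le j\le J).$$
The $U_j$ are positive integers with sum at most $T/2$.

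*Step 1: small movements.* Consider the inequalities
$$\|x_{t_j}-y_{t_{j-1}}\|\le r_j/16,\qquad\|b_{t_j}-b_{t_{j-1}}\|_\infty\le r_j/8\qquad(1\le j\le J),\tag{3.5}$$
$$\|x_{t_j}-y_{t_j}\|\le r_J/8\qquad(0\le j\le J).\tag{3.6}$$
By Lemma 3.2 and Markov's inequality, the first inequality of (3.5) fails with probability at most $576\sqrt n\,r_j/\alpha\le\sqrt{r_j}$.

Each entry of $b_{t_j}-b_{t_{j-1}}$ has the law of $\alpha^2r_j^8Z^{-2}$. By (2.1), the second inequality fails with probability at most $3Nr_j\le\sqrt{r_j}$.

For (3.6), compare both points with $y_{t_j-1}$ and use Lemma 3.2 with $U=1$. Each of these inequalities fails with probability at most $576\sqrt n\,r_J/\alpha\le\sqrt{r_J}$.

*Step 2: few near ties.* For $0\le j<J$, let $W_j$ be the set of unselected pieces with
$$\Delta_p(s_{t_j},y_{t_j},b_{t_j})\le r_{j+1}.$$
The selection $s_{t_j}$ is read at $x_{t_j}$. So under (3.6), every $p\in W_j$ has $|\Delta_p|\le r_{j+1}$.

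Put $K_0=\nu$ and $K_j=\lfloor K_{j-1}/10^{j-1}\rfloor$. We show that $|W_j|\le K_j$ outside events of small probability.

For $j=0$ this is trivial if $\nu=N$. Otherwise the data are convex and $\nu=n+1$. Let $V$ be the optimal value of the subproblem at time $t_0$. Consider the following convex subsets of $D\times\mathbf R$:

* the set $\{(x,z):c_{t_0}^Tx+z<V\}$;
* the sets $\{u_p\le z\}$ for the selected objective pieces;
* the sets $\{u_p\le0\}$ for the selected constraint pieces.

They have empty intersection, so by Helly's theorem some $n+2$ of them do. These must include the first set. Hence $y_{t_0}$ solves the problem that keeps only some set $B\subset s_{t_0}$ of at most $n+1$ pieces.

The solution of this smaller problem is almost surely unique. Indeed, its value is concave in the cost, hence differentiable almost everywhere, and every solution is a supergradient. Now condition on $\tau$, the costs and the increments, and apply Lemma 2.2 to each $B$ with $\psi=1/\sigma$. The probability that (3.6) holds and $|W_0|>n+1$ is at most
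$$(N+1)^{n+1}(4N^2r_1/\sigma)^{n+2}\le\sqrt{r_1}.$$

Next let $j\ge1$. A piece $p\in s_{t_j}\setminus s_{t_{j-1}}$ has $\Delta_p(s_{t_{j-1}},x_{t_j},b_{t_j})\le0$. By (3.5) and Lemma 2.1(2), it belongs to $W_{j-1}$. Thus
$$s_{t_j}\subset s_{t_{j-1}}\cup W_{j-1}.\tag{3.7}$$

For $j<J$, condition on $\tau$, on all the costs, and on the constants up to time $t_{j-1}$. Suppose $|W_{j-1}|\le K_{j-1}$. Then at most $2^{K_{j-1}}$ selections satisfy (3.7), and this list is determined by the conditioning. The entries of $b_{t_j}$ are still independent, with densities at most $\alpha^{-2}r_j^{-8}$.

Apply Lemma 2.2 to each listed selection $s$ whose subproblem is feasible, with $B=s$ and $y=y(s,c_{t_j},b_{t_j})$. The probability that one of them has more than $K_j$ gaps of modulus at most $r_{j+1}$ is at most
$$2^{K_{j-1}}\big(4N^2\alpha^{-2}r_j^2\big)^{K_j+1}\le2^{K_{j-1}}r_j^{K_j+1}\le\sqrt{r_j}.$$
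The last inequality holds because $10^{j-1}\lambda(K_j+1)\ge2K_{j-1}$.

*Step 3: no near ties.* The exceptional events above have total probability at most $6\sum_j\sqrt{r_j}\le12Q^{-5}<\delta/2$. Outside them,
$$|W_{J-1}|\le\nu\,10^{-(J-1)(J-2)/2}<1.$$
So $W_{J-1}$ is empty, and (3.7) gives $s_\tau=s_{t_{J-1}}$. All gaps of this selection exceed $r_J$ at time $t_{J-1}$. By (3.5), (3.6) and Lemma 2.1(2), they change by at most $2\cdot\frac3{16}r_J+\frac18r_J=r_J/2$ on passing to $(y_\tau,b_\tau)$. Hence the run succeeds. □

### 3.2 The procedure

A successful run certifies its own output, so the method can be repeated until it succeeds.

**Algorithm 3.1** (Random deformation method for CM³P)

*Data.* The perturbed problem (1.1) and the point $x^0$.

*Step 0.* Set $\delta=1/2$.

*Step 1.* Compute the parameters (3.1) and draw the deformation (3.2).

*Step 2.* If $x^0\in\Omega(b_0)$, perform (3.4) for $t=1,\dots,\tau$.

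*Step 3.* If the run succeeds, return $s_\tau$ and $y_\tau$. Otherwise halve $\delta$ and go to Step 1.

By Theorem 3.1, the probability that $x^0$ is feasible and the first $k$ runs all fail is at most $2^{-k}$. So for almost every perturbation that leaves $x^0$ feasible, the algorithm stops at a local minimizer with probability one.

## 4 A matching lower bound

A *black-box method* knows $(c,b)$ and learns about $D$ and the pieces through two kinds of calls.

* A *subproblem call* $(s,c',b')$ returns $y(s,c',b')$ and the values of all pieces there.
* An *evaluation call* $x$ reports whether $x\in D$ and, if so, returns the values of all pieces at $x$.

The method *succeeds* if it outputs a selection $s$ for which $y(s,c,b)$ is a local minimizer of (1.1). Let $\mathcal C=\{(c,b):\|(c,b)\|_\infty\le N^{-9}\}$.

**Theorem 4.1** *There is a constant $\kappa>0$ with the following property. For infinitely many $N$ there are a point $x^0$ and a probability distribution on instances with $N$ pieces and $n\le N^3$, all satisfying A1, such that:*

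1. *$x^0\in\Omega(b)$ for every instance and every $(c,b)\in\mathcal C$;*
2. *for each fixed $(c,b)\in\mathcal C$, a randomized black-box method that makes at most $\exp(2^{\kappa\sqrt{\log N}})$ calls, always with $(c',b')\in\mathcal C$, succeeds with probability at most $1/10$.*

For $\sigma=N^{-10}$, the Gaussian data and all calls made in a run of (3.4) lie in $\mathcal C$ with probability $1-o(1)$. So Theorems 3.1 and 4.1 concern the same task in the same model.

The instance hides a long sequence of very short descent steps. Such steps need pieces that are tuned to the constants $b$ with high precision. The instance therefore measures the digits of $b$ level by level, and records them in the selection of groups that need less precision. Random checks prevent a method from planting many false digits.

Notation introduced from here on is local to this section.

### 4.1 Sites

Let $L$ be a large integer, and put
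$$P=L^{16},\qquad\beta=\frac1{100L},\qquad\gamma=L^{-19},\qquad\ell=L^{21},\qquad H=L^{4L}.$$

**Blocks.** The objective has one piece. Each constraint group $G$ has two pieces, indexed by a *side* $a\in\{0,1\}$. The constraint groups are divided into blocks $M_{i,a}$, with $1\le i\le L+1$ and $a\in\{0,1\}$.

The *depth* of $M_{i,a}$ is $k(i)=\lfloor3i/4\rfloor$ for $i\le L$, and $k(L+1)=L$. Let $\Pi_i$ be the union of the blocks of depth at least $i$. The sizes are defined recursively downward by
$$|M_{L+1,a}|=L^{41},\qquad|M_{i,a}|=L\,|\Pi_i|\quad(i\le L).$$
A block in $\Pi_i$ has index $L+1$ or index at least $4i/3$. So the recursion has depth $O(\log L)$, and each step multiplies the size by at most $4L^2$. Therefore
$$L^{41}\le N\le2^{O(\log^2L)}.\tag{4.1}$$
A group in a block $M$ has *weight* $\mu_G=1/|M|$.

**Scales.** Put $\rho_i=N^{-5}P^{-i}$ and
$$A_i=2P\rho_0P^{-3i/4}\quad(0\le i\le L),\qquad A_{L+1}=2P\rho_0P^{-L}.$$
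Then
$$2\rho_{i-1}\le2\rho_{k(i)}\le A_i\qquad(1\le i\le L+1).\tag{4.2}$$

**Conditions.** A *condition* on $G$ is a pair of thresholds $(R_0,R_1)$. It is *true* for $b$ if $R_a\le b_{G,a}$ for some $a$. It is *certified* by $(s,b)$ if this holds for $a=s_G$. We write $[u,v]_a$ for the condition with $R_a=u$ and $R_{1-a}=v$.

**Records.** A *record* at level $i\le L$ is either the *empty record*, whose digits are all $0$, or a map
$$d:\Pi_i\to\{0,\dots,P-1\}\cup\{\bot\}$$
for which $d^{-1}(\bot)$ has weight at most $\beta$. In sums, $\bot$ counts as $0$.

By the Gilbert–Varshamov bound, there are binary codes of length $m$ with at least $2^{m/6}$ words and distance at least $m/4$. Fix such a code on every block. For each side $a$, assign distinct codewords on $M_{i,a}$ to the nonempty records of level $i$. This is possible because $L/6\ge\log_2(P+1)$.

**Hidden data.** The instance depends on two independent random objects.

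* *Audit sets.* Take any level $i\le L$, side $a$, nonempty record, and list of records for both sides at all earlier levels. To these data we attach an independent uniformly random subset of $\Pi_i$ containing exactly a fraction $\gamma$ of each block of $\Pi_i$. The audit set of an empty record is empty.
* *A path.* The words $w_1,\dots,w_H$ are independent, and $w_t$ is a uniform codeword on $M_{L+1,\,t\bmod2}$.

**Estimates and claims.** Start with $\theta^0_{G,a}=-\rho_0/2$ and with the set $\Lambda_0$ of all constraint groups. A pair of records $d^0,d^1$ at level $i$ gives
$$\theta^i_{G,a}=\theta^{i-1}_{G,a}+d^a_G\rho_i\quad(G\in\Pi_i),\qquad\theta^i_{G,a}=\theta^{i-1}_{G,a}\quad(G\notin\Pi_i).$$
The *live set* $\Lambda_i$ is $\Lambda_{i-1}$ with the two audit sets and the groups marked $\bot$ removed. Note that
$$\theta^{i-1}\le\theta^i,\qquad\theta^i+2\rho_i\le\theta^{i-1}+2\rho_{i-1}.\tag{4.3}$$

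A record $d$ for side $a$ at level $i$ makes the *claim*
$$\big[\theta^{i-1}_{G,a}+d_G\rho_i,\ \theta^{i-1}_{G,1-a}+2\rho_{i-1}\big]_a$$
on each $G\in\Pi_i\cap\Lambda_{i-1}$ with $d_G\ne\bot$. Its *value* is
$$q(d)=\Big\lfloor\frac2\beta\sum_{G\in\Pi_i\cap\Lambda_{i-1}}\mu_Gd_G\Big\rfloor.$$

Define also
$$B^k_{G,a}=\big[\theta^k_{G,a},\ \theta^k_{G,1-a}+2\rho_k\big]_a.$$
The *conditions of a word* $w$ on a block $M$ of depth $k$ are the conditions $B^k_{G,w_G}$ for $G\in M\cap\Lambda_k$.

To *hold* a word is to impose its conditions outside a specified exceptional set of weight at most $\beta$. To *store* a nonempty record is to hold its codeword and to impose its claims on its audit set. Storing the empty record imposes nothing.

**Sites.** A *site* is a sequence of levels $1,\dots,i$ in which the last level is *open* and the others are *complete*. Each level imposes conditions and has a nonnegative integer *score*. The open level also *requests* conditions. The exceptional sets are part of the site.

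Every level $j$ imposes a *floor* on each $G\in\Lambda_{j-1}$ whose block has index $j'\ge j$. The floor is $\theta^{j-1}_G-A_j$ if $G\in\Pi_j$, and $\theta^{j-1}_G-A_{j'}$ otherwise. In addition, each level has one of four types, of which the last three are open.

* **Complete** ($j\le L$). It stores records $d^0,d^1$. Its score is $3q(d^0)+3q(d^1)+1$.
* **Measuring** ($j\le L$). It stores records $d^0,d^1$. It names a side $a$ and a set $Y\subset\Pi_j\cap\Lambda_j$ of weight at least $\beta$ on which $d^a\le P-2$. Let $d'$ be obtained from $d^a$ by replacing $\bot$ with $0$ and adding $1$ on $Y$. The level imposes the claims of $d'$ on $Y$ and requests all claims of $d'$. Its score is $3q(d^0)+3q(d^1)+2$.
* **Writing** ($j\le L$). It names a side $a$ and stores a record $d^{1-a}$. It imposes all claims of a nonempty record $d^a$, and requests the conditions of the codeword of $d^a$. Its score is $3q(d^0)+3q(d^1)$.
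* **Walking** ($j=L+1$). It names an index $t\in\{0,\dots,H\}$. If $t\ge1$, it names $w_t$ and holds it. If $t<H$, it requests the conditions of $w_{t+1}$. Its score is $t$.

A site is *certified* by $(s,b)$ if all the conditions it imposes are certified.

### 4.2 The instance

Describe each level of a site by a nonzero string of $N^2$ bits, and use the zero string after the open level. The variables are $x=(z_j,v_j)_{j=1}^{L+1}$, all in $[-1,1]$. The vector $z_j$ lies in $A_j\mathbf Z^{N^2}$, and $v_j$ has one real entry for each constraint group. Thus $n\le N^3$.

Let $D$ consist of the points for which the strings $z_j/A_j\bmod2$ describe a site. Suppose that this site has open level $i$ and scores $S_1,\dots,S_i$. Put
$$\omega_G=\operatorname{dist}(v_{i,G},4A_i\mathbf Z)\in[0,2A_i],\qquad e_j=30N^2A_j^2.$$
The objective piece is
$$f(x)=\tfrac12\|x\|^2-\sum_{j\le i}e_jS_j-3A_i\sum_G\omega_G.$$

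The piece $h_{G,a}(x)$ is the largest of the following numbers:

* the thresholds $R_a$ of all conditions imposed on $G$;
* the number $R_a-2A_i+\omega_G$, if a condition $R$ is requested on $G$.

By (4.2), the last number is at most the floor when $\omega_G=0$. So every certified site gives feasible points of the subproblem, with $\omega=0$. Conversely, the site of any feasible point of the subproblem is certified.

For $j\le L$ we have $S_j=O(L^{18})$ and $e_{j-1}/e_j=L^{24}$. Also $S_{L+1}\le H$ and $e_L/e_{L+1}=H^2$. Hence
$$\sum_{j'>j}e_{j'}S_{j'}\le e_j/3\qquad(j\ge0).\tag{4.4}$$

We next check the Lipschitz bounds. Suppose the sites of two points first differ at level $j$. Then the points are at least $A_j$ apart.

A group outside $\Lambda_{j-1}$, or in a block of index less than $j$, has the same piece values at both points. For every other group, (4.2) and (4.3) place the piece values within $A_j$ of $\theta^{j-1}_G$. So the constraint pieces differ by at most $2A_j$. By (4.4), the nonquadratic part of $f$ differs by at most $e_{j-1}\le A_j$.

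For two points with the same site, only $\omega$ and the quadratic term vary. It follows that the constraint pieces are 2-Lipschitz and $f$ is $(\sqrt n+2)$-Lipschitz on $D$.

Dividing $x$ by $\sqrt n$ and the pieces by $3n$ gives A1. We continue in the unscaled variables, where membership in $\mathcal C$ implies
$$\|c\|_\infty\le\tfrac12,\qquad\|b\|_\infty<\rho_0/2.\tag{4.5}$$

Consider the site with empty records at all $L$ levels and walking index $0$. It imposes only floors below $\theta^0$, so under (4.5) it is certified by every selection. Any point with this site and $v=0$ serves as $x^0$. This proves statement 1 of the theorem.

**Lemma 4.1** *Suppose (4.5) holds, and let $X$ be the site of a solution $y$ of the subproblem $(s,c,b)$.*

1. *No certified site agrees with $X$ before some level $j$ and has a larger score at level $j$.*
2. *Suppose $y$ is a local minimizer of (1.1). If $X$ requests a true condition $R$ on $G$, and all conditions imposed on $G$ are at most $R$, then $R$ is certified.*

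*Proof* Up to a constant, $c^Tx+\frac12\|x\|^2$ equals $\frac12\|x+c\|^2$.

For (1), suppose such a site exists. Keep the variables of $y$ before level $j$. At each level $j'\ge j$, encode the new site with every entry of $z_{j'}$ within $A_{j'}$ of the corresponding entry of $-c$. Choose every entry of $v_{j'}$ in $4A_{j'}\mathbf Z$, within $2A_{j'}$ of the corresponding entry of $-c$.

The new point is feasible for the subproblem. The quadratic term rises by at most $5N^2A_j^2$, and the term containing $\omega$ rises by at most $6NA_j^2$. By (4.4), the score term falls by at least $2e_j/3=20N^2A_j^2$. This contradicts the optimality of $y$.

For (2), let $i$ be the open level. Shifting $v_{i,G}$ by $4A_i$ does not change $\omega_G$. So at $y$ this variable is within $2A_i$ of the corresponding entry of $-c$.

If $\omega_G<2A_i$, move $v_{i,G}$ so that $\omega_G$ increases. The objective initially changes at a rate of at most $2A_i-3A_i<0$. The point stays feasible for (1.1), because the pieces of $G$ stay at most $R$ and $R$ is true. Local minimality therefore forces $\omega_G=2A_i$. Feasibility for the subproblem now says that $R$ is certified. □

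### 4.3 Proof of the lower bound

The restriction of $s$ to a block is a binary word. At most one codeword differs from it in less than one eighth of the positions. If there is one, we call it, and any record that it encodes, *decoded from $s$*.

The first lemma shows that a subproblem call cannot search through the hidden data.

**Lemma 4.2** *Suppose (4.5) holds, and let $X$ be the site of a solution of the subproblem $(s,c,b)$. Then every word held by $X$ is decoded from $s$.*

*Proof* For $j=0$ and for each complete level $j$ of $X$, put
$$Z_j=\{G\in\Pi_j\cap\Lambda_j:\ b_{G,s_G}\ge\theta^j_{G,s_G}+\rho_j\}.$$
By (4.5), $Z_0$ is empty.

For $j\ge1$, let $Y_a$ be the set of $G\in Z_j$ with $s_G=a$ and $d^a_G\le P-2$. Suppose $Y_a$ had weight at least $\beta$. We could then end the site at level $j$ with a measuring level that has the same stored records and the set $Y_a$. That site would be certified and would have a larger score, contrary to Lemma 4.1(1).

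Every remaining group of $Z_j$ has digit $P-1$ on its selected side, and so lies in $Z_{j-1}$. Hence $Z_j$ has weight at most $2L\beta$.

Let $X$ hold $w$ on a block of depth $k$. Then $k=0$ or level $k$ is complete. On a live group outside $Z_k$, the condition $B^k_{G,w_G}$ can be certified only if $s_G=w_G$. The groups that are not live form a fraction at most $2L(\beta+\gamma)$ of the block. So $w$ and $s$ differ on a fraction at most
$$2L\beta+2L(\beta+\gamma)+\beta\le7L\beta<\tfrac18.\qquad\square$$

The second lemma shows that, unless a record has many false claims, descent stops only at the end of the path.

**Lemma 4.3** *Suppose (4.5) holds and $y(s,c,b)$ is a local minimizer of (1.1), with site $X$. If every nonempty record stored by $X$ has fewer than $\ell$ false claims, then $X$ ends with a walking level of index $H$.*

*Proof* Call a group *faulty* if some nonempty stored record makes a false claim on it. The faulty groups, together with any one audit set, have weight at most
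$$2L\ell\,L^{-41}+(2L+2)\gamma\le\frac{\beta}{2P}.\tag{4.6}$$

We first observe the following fact.

> (∗) Let $k=0$ or let $k$ be a complete level. If $G\in\Pi_k\cap\Lambda_k$ is not faulty, then $B^k_{G,0}$ and $B^k_{G,1}$ are true.

For $k=0$ this follows from (4.5). For $k\ge1$, (4.3) shows that $B^k_{G,a}$ is at most the claim of $d^a$ on $G$. That claim is true if $d^a$ is nonempty. If $d^a$ is empty, the claim equals $B^{k-1}_{G,a}$, which is true by induction.

Let $i$ be the open level. In each of the following three cases we find a certified site that contradicts Lemma 4.1(1).

*Measuring.* Obtain $d''$ from $d'$ by writing $\bot$ on the faulty groups and on the audit set of $d^{1-a}$. By (4.6), $d''$ is a record.

Each claim of $d''$ is true. Indeed, it is either imposed on $Y$, or a claim of a nonempty $d^a$ on a group that is not faulty, or the condition $B^{i-1}_{G,a}$ covered by (∗). On the same group, $X$ imposes only floors and possibly this claim itself. So Lemma 4.1(2) shows that the claim is certified.

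It follows that the site ending with the writing level for $d''$, and with the same stored record $d^{1-a}$, is certified. By (4.6), the weighted digit sum of $d''$ exceeds that of $d^a$ by at least $\beta-P\cdot\beta/(2P)=\beta/2$. Thus $q(d'')\ge q(d^a)+1$, and the score rises by at least $3-2=1$.

*Writing.* By (∗) and Lemma 4.1(2), the conditions of the codeword of $d^a$ are certified on all groups that are not faulty. Make level $i$ complete by storing $d^a$, with the faulty groups as the exceptional set. Whatever its audit set is, the audited claims are certified, because $X$ imposes all claims of $d^a$.

Continue with empty records and walking index $0$. This adds only floors. Groups outside $\Pi_i$ receive no floor that they did not already have. On $\Pi_i\cap\Lambda_i$, the new floors are at most $\theta^i_G$, and $\theta^i_G$ is at most the certified claim of $d^a$. So the new site is certified, and its score at level $i$ is larger by one.

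*Walking with $t<H$.* By (∗) and Lemma 4.1(2), the conditions of $w_{t+1}$ are certified on all groups that are not faulty. So the site with index $t+1$, and with the faulty groups as the exceptional set, is certified. □

*Proof of Theorem 4.1* Fix $(c,b)\in\mathcal C$. Suppose the method makes $K$ calls, where $(K+1)4^L\le H$. Append the call $(s,c,b)$ for its output $s$.

We simulate the calls by two kinds of access to the hidden data. An *audit query* reveals one audit set. A *path query* submits a word, and reveals all indices $t$ for which it equals $w_t$, together with the succeeding words. The word $w_1$ is revealed at the start.

By Lemma 4.2, every record stored at a solution of a subproblem is empty or decoded from the submitted selection. So there are at most $4^{i-1}$ possible lists of records before level $i$. All candidate sites, and hence the answer to the call, can be computed from at most $4^L$ audit queries and two path queries. An evaluation call needs no more, since a walking level names the word that it holds. We make audit queries in increasing order of level.

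When an audit set is first queried, the claims of its record are already determined, and the set is independent of everything revealed so far. Suppose at least $\ell$ of these claims are false for the fixed vector $b$. The audit set then misses all of them with probability at most $(1-\gamma)^\ell\le e^{-L^2}$. There are at most $H$ audit queries, so the probability that this ever happens is at most $He^{-L^2}=o(1)$.

Outside this event, every nonempty record stored at $y(s,c,b)$ has fewer than $\ell$ false claims, because its audited claims are certified. By Lemma 4.3, success then requires the final call to submit $w_H$ in a path query.

Compare the simulation with one in which path queries are matched only against words already revealed. In the second simulation, the unrevealed words are independent of the queries. So the two simulations differ with probability at most $2(K+1)H\,2^{-L^{41}/6}=o(1)$. In the second simulation each query reveals at most one new word. Since $2(K+1)<H-1$, the word $w_H$ is never reached.

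The probability of success is therefore $o(1)$. For large $L$ this applies to every $K\le e^L$, and (4.1) gives $L\ge2^{\kappa\sqrt{\log N}}$ for some $\kappa>0$. □

**Remark 1** Without perturbation, even affine instances are PLS-hard. Take a graph with no isolated vertices and positive edge weights $w_e$. After the usual tie-breaking, no signed sum of the weights at a vertex is zero. Minimize $\sum_ew_ez_e$ over $x\in[-1,1]^V$ and $z\in[-3,3]^E$, subject to
$$\min\{x_u-x_v-z_e,\ x_v-x_u-z_e\}\le0\qquad(e=uv).$$
At a local minimizer, $x$ locally maximizes $\sum_ew_e|x_u-x_v|$. In each coordinate this function is convex with nonzero slopes. So $x$ is a sign vector, and it defines a locally maximal cut. Finding such a cut is PLS-complete [15].

**Remark 2** Theorem 4.1 concerns local minimizers that solve a subproblem globally, which is what a decomposition method returns. For convex data every local minimizer is of this kind. The instances above are nonconvex, have disconnected domains, and also have other local minimizers. The theorem therefore gives no lower bound for convex or affine data. It shows that a faster black-box method for such data must use more than Lipschitz continuity and the ability to solve subproblems.

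## 5 Conclusion and future work

For randomly perturbed data, a feasible start and exactly solved subproblems, a deformation method can reach a true local minimizer of the CM³P. This answers a form of the question raised in [18]. The method needs no constraint qualification, and it solves $2^{N^{o(1)}}$ subproblems when $n$ and $1/\sigma$ are polynomial in $N$. In the black-box model of Section 4, its rate $\exp(2^{O(\sqrt{\log N})})$ is optimal up to the constant in the top exponent.

The parameters (3.1) were chosen for the proof and are far too large for computation. We have not studied inexact subproblem solvers. We also leave open whether convex or affine pieces allow a quasi-polynomial or polynomial bound.
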